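# Quantum channel tomography on a subspace: optimal bounds and a Heisenberg window

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we need to know a quantum channel only on a given $k$-dimensional subspace of its inputs. How many queries does this take, and does it pay to query the other inputs? The case $k=1$ is tomography of a state from the channel that prepares it. For that case, Chen, Girardi, Oufkir, Yu, and Zhang gave an upper bound in the boundary regime, without a matching lower bound.

We consider channels with input dimension $d_1$, output dimension $d_2\ge2$ and Kraus rank at most $r$, and errors $\varepsilon$ below a universal constant. Put $D=rd_2$ and $\alpha=D-d_1$.

- If $r\le kd_2$, the query complexity in diamond norm is
$$\Theta\left(\min\left\{\frac{kD}{\varepsilon^2},\frac{\sqrt k\,D^{3/2}}{\varepsilon}\right\}+\mathbb 1_{\alpha>0}\,\frac{k(k+\alpha)}{\varepsilon^2}\right).$$
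We also determine it in Choi trace norm.
- If $r>kd_2$, we determine both complexities up to constant factors and an additive $O(D^4)$. The bounds match for $\varepsilon\le D^{-4}$.

In particular, the known bound $O(\min\{d_1^{3/2}/\varepsilon,d_1/\varepsilon^2\})$ for $k=1$ and $\alpha=0$ is optimal when $r\le d_2$. When $r>d_2$ and $\varepsilon\le d_1^{-4}$, the correct rate is $d_2^3/\varepsilon$. Off the boundary, for $r\le kd_2$, Heisenberg scaling survives in a window of precisions whose endpoints differ by the factor $D/(k+\alpha)$. Our algorithms treat a dilation of the channel as an interferometer and probe it with squeezed states. Our lower bounds hold for all adaptive, coherent algorithms.

## 1 Introduction

A quantum device is often used on a small part of its input space, such as one initial state or a code space. To predict its behavior there, it suffices to learn the restriction of the channel to a known $k$-dimensional subspace. We call this task *subspace tomography*. The learner may still query the device on any input.

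Let the channel have input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$, and let $\tau=rd_2/d_1\ge1$ be the dilation rate of [CGO+26]. Earlier work treats the two extreme values of $k$.

- For $k=d_1$ the problem is solved. In diamond norm the complexity is $\Theta(d_1^2/\varepsilon)$ at $\tau=1$ [HKOT23, CGO+26, HLY26]. It jumps to $\Theta(rd_1d_2/\varepsilon^2)$ as soon as $\tau>1$ [MB25, CGO+26, CO26].
- For $k=1$, Chen [Che25] showed that $O(\min\{d_1^{3/2}/\varepsilon,d_1/\varepsilon^2\})$ queries to a unitary suffice. Corollary 1.6 of [CGO+26] extends this bound to every channel with $\tau=1$.

The gaps that [CGO+26] left for full tomography have thus been closed. To our knowledge, it has not been determined whether its Corollary 1.6 can be improved. The exponent $3/2$ is not explained by the number of unknown parameters. The hypothesis $\tau=1$ also calls for an explanation, since it constrains inputs whose outputs we do not want to learn.

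**Question 1.1.** *By how much can queries outside a subspace speed up tomography on that subspace?*

### 1.1 Our results

Throughout, $d_2\ge2$, $1\le k\le d_1\le rd_2$, the success probability is at least $2/3$, and $0<\varepsilon\le\varepsilon_0$ for a small universal constant $\varepsilon_0$. All implied constants are universal. We write
$$D=rd_2,\qquad \alpha=D-d_1=(\tau-1)d_1,\qquad h(k,D,\varepsilon)=\min\left\{\frac{kD}{\varepsilon^2},\frac{\sqrt k\,D^{3/2}}{\varepsilon}\right\}.$$
The symbol $\chi$ stands for
$$\chi_\diamond(k,\alpha)=\mathbb 1_{\alpha>0}\,k(k+\alpha)\qquad\text{or}\qquad\chi_{\rm C}(k,\alpha)=\alpha\min\{k,\alpha d_2^2\},$$
according to whether the error is measured in diamond norm or in Choi trace norm.

#### 1.1.1 Kraus rank at most $kd_2$: a Heisenberg window

A channel on $k$ input dimensions has Kraus rank at most $kd_2$. Our main theorem covers every $r$ up to this value.

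**Theorem 1.2** (Theorems 3.2 and 6.3 restated). *If $r\le kd_2$, then in both norms the query complexity of subspace tomography is*
$$\Theta\left(h(k,D,\varepsilon)+\frac{\chi(k,\alpha)}{\varepsilon^2}\right).$$
*The upper bound is achieved with parallel queries. The lower bound holds for sequential testers.*

At $k=d_1$ this is the known characterization of full tomography. For smaller $k$ there are up to three regimes of precision. Set
$$\varepsilon_+=\sqrt{k/D},\qquad \varepsilon_-=\mathbb 1_{\alpha>0}\,\frac{k+\alpha}{D}\,\varepsilon_+ .$$

| Precision | $\varepsilon\ge\varepsilon_+$ | $\varepsilon_-\le\varepsilon\le\varepsilon_+$ | $\varepsilon\le\varepsilon_-$ |
|---|---|---|---|
| Queries | $\Theta(kD/\varepsilon^2)$ | $\Theta(\sqrt k\,D^{3/2}/\varepsilon)$ | $\Theta(k(k+\alpha)/\varepsilon^2)$ |
| Scaling | classical | Heisenberg | classical |

*Table 1: Diamond norm complexity for $r\le kd_2$ and $\varepsilon\le\varepsilon_0$.*

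If $k<D$, a learner confined to the subspace needs $\Theta(kD/\varepsilon^2)$ queries in diamond norm [CO26]. Table 1 therefore answers Question 1.1 in this range. The other inputs give at most a constant factor until the error reaches $\varepsilon_+$. The gain then grows as $1/\varepsilon$, and off the boundary it saturates at $D/(k+\alpha)$. The abrupt transition in full tomography is the case in which the window has closed.

**Corollary 1.3** (State tomography). *If $r\le d_2$, learning $\mathcal E(|0\rangle\langle0|)$ to trace norm error $\varepsilon$ has query complexity*
$$\Theta\left(\min\left\{\frac{D}{\varepsilon^2},\frac{D^{3/2}}{\varepsilon}\right\}+\frac{(\tau-1)d_1}{\varepsilon^2}\right).$$

So the algorithm of [Che25] is optimal, and so is Corollary 1.6 of [CGO+26] for $r\le d_2$. The hypothesis $\tau=1$ can be relaxed: the same bound holds whenever $\tau-1=O(\min\{1,\varepsilon\sqrt{d_1}\})$.

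**Corollary 1.4** (Unitary channels). *For $d\ge2$, learning a $d$-dimensional unitary channel on $k$ input dimensions takes $\Theta(\min\{kd/\varepsilon^2,\sqrt k\,d^{3/2}/\varepsilon\})$ queries, in both norms.*

#### 1.1.2 Larger Kraus rank: optimal bounds at high precision

For general $r$, put
$$D_*=d_2\min\{r,kd_2\},\qquad\alpha_*=\min\{\alpha,D_*\},\qquad q=h(k,D_*,\varepsilon)+\frac{\chi(k,\alpha_*)}{\varepsilon^2}.$$
For $r\le kd_2$, this is the expression in Theorem 1.2.

**Theorem 1.5** (Theorems 3.3 and 6.3 restated). *If $r>kd_2$, then in both norms subspace tomography needs $\Omega(q)$ queries, and $O(q+D^4)$ queries suffice. In particular, the complexity is $\Theta(q)$ for $\varepsilon\le D^{-4}$.*

For $k=1$, $\tau=1$, $r>d_2$ and $\varepsilon\le d_1^{-4}$, this gives $\Theta(d_2^3/\varepsilon)$, independently of the input dimension. Corollary 1.6 of [CGO+26] can then be improved by a factor of order $(r/d_2)^{3/2}$, and by no more.

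### 1.2 Overview of techniques

**Upper bounds.** Applying an isometry $V$ to each of many identical bosons is the same as sending light through an interferometer, and the number of photons is the number of queries. Suppose we know an isometry $\hat V$ with $\|\hat V^\dagger V-I\|\le\eta$. We send bright light into the $k$ ports of interest and two-mode squeezed light into every port. A suitable measurement returns the desired columns of $V$ plus Gaussian noise. The noise has variance $O(\eta)$ inside the range of $\hat V$, and $O(1)$ in the remaining $\alpha$ dimensions.

The same measurement, applied to all columns, halves $\eta$. The total cost is of order
$$\frac{D^2}{\eta}+\frac{\eta\,kD}{\varepsilon^2}+\frac{\chi_\diamond(k,\alpha)}{\varepsilon^2},$$
and balancing the first two terms gives the exponent $3/2$. A symmetry argument makes the algorithm parallel. The local test of [CGO+26] then replaces the dilation by the channel.

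**Lower bounds.** Output amplitudes are low-degree polynomials in the unknown unitary. We average over the unwanted columns and bound the posterior density of the wanted ones. The bound matches what our algorithm achieves, up to a factor $e^{O(kD)}$.

This alone loses a power of $\varepsilon$, because a channel determines its dilation only up to a unitary on the ancilla. We avoid the loss by using our upper bound inside the proof. It first confines the columns to a ball whose radius is a large constant times $\varepsilon$. A better channel learner would then exclude all but an exponentially small fraction of that ball, which the density bound forbids. The term $\chi/\varepsilon^2$ follows by reduction from full tomography.

### 1.3 Related work

**Channel tomography.** We use two earlier theorems on tomography: the local test of [CGO+26], and the lower bounds for full tomography collected in [CO26]. The closest precursor of our density bound is also in [CO26]. That paper hides part of an isometry behind a Haar random unitary and obtains the ratio of Weyl dimensions that appears in Lemma 4.2. We combine this ratio with a count for the visible columns and with the localization argument above. The rank estimate in our Choi norm upper bound is taken from [CO26].

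**Forward queries.** With access to inverses, a pure state can be learned from $\widetilde O(d/\varepsilon)$ queries to its preparation unitary [vACGN23]. Corollary 1.3 shows that removing inverses costs a factor $\sqrt d$, up to logarithms, for $\varepsilon\le d^{-1/2}$. Lower bounds without inverses are known for amplitude estimation [TW25a], state distinguishing [WCC26] and PAC learning [IYM26]. They exclude a speedup when the dimension is large. We determine the size of the speedup in each dimension.

**Metrology and symmetry.** Squeezing the unused ports of an interferometer goes back to Caves [Cav81]. Two-mode squeezing is used to measure displacements in [DLP01]. Our schedule of geometrically improving estimates follows [HKOT23]. Lemma 3.6 adapts the parallelization of covariant estimation [CDP08, YMM25] and the removal of control by a random phase [TW25b].

### 1.4 Discussion

One range remains open, namely $r\gg kd_2$ with $\varepsilon\gg D^{-4}$. It contains forward-only estimation of a single probability in a large system. The results of [TW25a] suggest that the additive term in Theorem 1.5 cannot simply be dropped, and we have not optimized it. Our bounds concern queries only, and we make no claim about gate complexity.

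### 1.5 Organization

Section 2 fixes notation and states the results we cite. Section 3 proves the upper bounds. Section 4 proves the density bound, and Section 5 proves the volume estimate that goes with it. Section 6 derives the lower bounds. Section 7 contains two elementary lemmas.

## 2 Preliminaries

**Notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mathrm{St}(D,k)$ for the set of isometries $\mathbb C^k\to\mathbb C^D$, and $\mu$ for its invariant probability measure. The isometry $J_k$ is the inclusion of the first $k$ coordinates. For an isometry $V$, the columns of $V_\perp$ complete it to a unitary. The vectorization of $V$ is $|V\rangle\!\rangle$.

Let $\operatorname{pol}(X)$ be the isometric factor in a polar decomposition of a $D\times k$ matrix $X$, where $k\le D$. Inspecting singular values gives
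$$\|\operatorname{pol}(X)-X\|\le\|X^\dagger X-I\|,\qquad\|\operatorname{pol}(X)-Y\|\le2\|X-Y\|\quad\text{for }Y\in\mathrm{St}(D,k).\tag{1}$$

### 2.1 Quantum channels

For $X:\mathbb C^k\to\mathbb C^{d_2}\otimes\mathbb C^r$, let $\mathcal E_X(\rho)=\operatorname{tr}_{\mathbb C^r}(X\rho X^\dagger)$. Then
$$\|\mathcal E_X-\mathcal E_Y\|_\diamond\le(\|X\|+\|Y\|)\,\|X-Y\|.\tag{2}$$
Let $X^\flat$ be the $kd_2\times r$ matrix with the same entries as $X$, whose columns are indexed by the ancilla $\mathbb C^r$. The normalized Choi operator of $\mathcal E_X$ is
$$\omega(X)=X^\flat X^{\flat\dagger}/k.$$
The Choi trace norm error is the trace norm of the difference of normalized Choi operators. It is at most the diamond norm error.

A channel has Kraus rank at most $r$ exactly when it equals $\mathcal E_V$ for some $V\in\mathrm{St}(D,d_1)$, called a dilation. Subspace tomography with parameters $(d_1,d_2,r,k)$ asks for an estimate of $\mathcal E_{VJ_k}$ from queries to $\mathcal E_V$. The estimate may be any linear map. Replacing it by a nearest channel of the promised Kraus rank at most doubles the error.

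### 2.2 Testers and controlled queries

A *sequential tester* interleaves its queries with arbitrary quantum operations. A *parallel tester* applies all its queries at once to a possibly entangled state and then measures. We count queries in the worst case. Outcome sets are finite, which is arranged by rounding estimates to a fine net.

As an intermediate model we use *controlled queries* to an isometry $V$. These are applications of $V\oplus|\emptyset\rangle\langle\emptyset|$, where $|\emptyset\rangle$ is an extra basis vector. One such query implements $V\oplus I_m$ for any $m$. After $n$ controlled queries, the purified state of an algorithm is a vector-valued polynomial of degree at most $n$ in the entries of $V$. It does not involve their complex conjugates.

**Theorem 2.1** ([CGO+26, Theorem 3.3]). *Assign a set of correct answers to each channel of Kraus rank at most $r$. Suppose a parallel tester with $n$ queries to $V(\cdot)V^\dagger$ is correct for $\mathcal E_V$ with probability at least $p$, for every $V\in\mathrm{St}(D,d_1)$. Then some parallel tester with $n$ queries to $\mathcal E_V$ has the same guarantee.*

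**Theorem 2.2** ([CO26, Corollaries 1.3 and 1.5], building on [CGO+26]). *Let $d_2\ge2$, $r\le d_1d_2$ and $\alpha=rd_2-d_1\ge1$. For $\varepsilon$ below a universal constant, full tomography needs $\Omega(\chi(d_1,\alpha)/\varepsilon^2)$ queries, in either norm.*

### 2.3 Standard facts

Let $\mathcal Q^d_\lambda$ be the irreducible polynomial representation of $\mathbb U_d$ with Young diagram $\lambda$. We use Schur–Weyl duality, Weyl's dimension formula, and the Cauchy decomposition [FH91]
$$\mathrm{Sym}^j(\mathbb C^D\otimes\mathbb C^d)\cong\bigoplus_{|\lambda|=j}\mathcal Q^D_\lambda\otimes\mathcal Q^d_\lambda ,\tag{3}$$
where $\lambda$ has at most $\min\{d,D\}$ rows.

A real $p\times\ell$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt\ell$ [Ver18]. Hence, if a complex $p\times\ell$ matrix $G$ has i.i.d. circular Gaussian columns with covariance at most $vI$, then
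$$\mathbb E\|G\|\le2\sqrt{v(p+\ell)}.\tag{4}$$

**Theorem 2.3** (Dvoretzky–Milman [MS86]). *Let $\|\cdot\|_*$ be a norm on $\mathbb R^N$ with maximum at most $b$ and mean $M$ on the Euclidean unit sphere. There is a subspace of dimension at least $\max\{1,cN(M/b)^2\}$ on which $\|x\|_*\ge M\|x\|_2/2$.*

## 3 Tomography with squeezed probes

The following estimator has separate accuracies for a general error and for an error of rank at most $\alpha$.

**Theorem 3.1.** *For $\varepsilon_1,\varepsilon_2\in(0,1]$, there is $n=O\big(h(k,D,\varepsilon_1)+\chi_\diamond(k,\alpha)/\varepsilon_2^2\big)$ such that the following hold.*

1. *An algorithm with $n$ controlled queries to $V\in\mathrm{St}(D,d_1)$ outputs, with probability at least $0.9$, a matrix of the form*
$$\hat X=VJ_k+E_1+E_2,\qquad\|E_1\|\le\varepsilon_1,\quad\|E_2\|\le\varepsilon_2,\quad\operatorname{rank}E_2\le\alpha.\tag{5}$$
2. *A parallel tester with $n$ queries to a channel of Kraus rank at most $r$ outputs, with probability at least $0.9$, a matrix that satisfies (5) for some dilation $V$ of the channel.*

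We derive the upper bounds first and prove Theorem 3.1 in Section 3.2.

### 3.1 Upper bounds for subspace tomography

**Theorem 3.2.** *For every $r$, and in either norm, a parallel tester performs subspace tomography with $O(h(k,D,\varepsilon)+\chi(k,\alpha)/\varepsilon^2)$ queries and success probability at least $0.9$.*

*Proof.* Output $\mathcal E_{\hat X}$, and put $X=VJ_k$. For the diamond norm, take $\varepsilon_1=\varepsilon_2=\varepsilon/6$ and use (2). This also covers the Choi norm when $\alpha=0$.

Now consider the Choi norm with $\alpha>0$, and write $m=k(k+\alpha)/\varepsilon_2^2$. Then
$$\|E_2\|_{\rm F}^2\le\min\{k,\alpha\}\,\varepsilon_2^2\le2\alpha k^2/m.$$
The range of $E_2$ is spanned by at most $\alpha$ vectors, each of Schmidt rank at most $d_2$. So $E_2^\flat$ has rank at most $\alpha d_2$. Moreover, $\|X^\flat\|_{\rm F}^2=k$ and $\|X^\flat\|^2=\|\operatorname{tr}_{\mathbb C^{d_2}}XX^\dagger\|\le d_2$. Therefore
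$$\|E_2^\flat X^{\flat\dagger}\|_1\le\min\{\sqrt k,\,d_2\sqrt\alpha\}\,\|E_2\|_{\rm F}\le k\sqrt{2\chi_{\rm C}/m}.$$
Expanding $\omega(\hat X)$ gives
$$\|\omega(\hat X)-\omega(X)\|_1\le2\varepsilon_1+2\sqrt{2\chi_{\rm C}/m}+(\varepsilon_1+\varepsilon_2)^2.$$
This is at most $\varepsilon$ for $\varepsilon_1=c\varepsilon$ and $m=C(\chi_{\rm C}/\varepsilon^2+k(k+\alpha)/\varepsilon)$. Finally, $k(k+\alpha)/\varepsilon\le kD/\varepsilon\le h(k,D,\varepsilon)$. ∎

**Theorem 3.3.** *If $r>kd_2$, then $O(q+D^4)$ queries suffice in either norm.*

*Proof.* The restricted channel has Kraus rank at most $kd_2$. Theorem 3.2, applied to that channel alone, gives $O(kD_*/\varepsilon^2)$ queries. This settles the case $\alpha\ge D_*$. If $0<\alpha<D_*$, apply Theorem 3.2 to the whole channel, and use $\chi\ge1$ and $h(k,D,\varepsilon)\le D^2/\varepsilon\le D^4+\varepsilon^{-2}$.

It remains to achieve $O(n+D^4)$ queries when $\alpha=0$, where $n=\lceil C\sqrt k\,D_*^{3/2}/\varepsilon\rceil$. Put $\theta=(30n)^{-1/2}$. Apply Theorem 3.1(2) to all $d_1$ columns and take the polar factor. With $O(D^2/\theta)$ queries and probability at least $0.9$, this gives a unitary $\hat U$ within $\theta$ of some dilation $U$.

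Choose $F\subseteq\mathbb C^r$ of dimension $kd_2$ such that $\mathbb C^{d_2}\otimes F$ contains the range of $\hat UJ_k$. Choose $T\in\mathrm{St}(d_1,D_*)$ with range $\hat U^\dagger(\mathbb C^{d_2}\otimes F)$ and with first $k$ columns $J_k$. Write $UT=K+L$, where $K$ maps into $\mathbb C^{d_2}\otimes F$ and $L$ maps into $\mathbb C^{d_2}\otimes F^\perp$.

We have $\|L\|\le\theta$ and $K^\dagger K=I-L^\dagger L$. By (1), the unitary $W=\operatorname{pol}(K)$ from $\mathbb C^{D_*}$ to $\mathbb C^{d_2}\otimes F$ is within $\theta^2$ of $K$. The partial trace removes the cross terms between $K$ and $L$, so $\mathcal E_{UT}=\mathcal E_K+\mathcal E_L$. Hence
$$\|\mathcal E_{UT}-\mathcal E_W\|_\diamond\le3\theta^2=\frac1{10n}\le\frac{\varepsilon}{2}.$$

We can query $\mathcal E_{UT}$, because $T$ is known. Run on it the $n$-query tester of Theorem 3.2 for the boundary parameters $(D_*,d_2,kd_2,k)$ and diamond norm error $\varepsilon/2$. Replacing $\mathcal E_W$ by $\mathcal E_{UT}$ changes its success probability by at most $0.1$. The overall success probability is thus at least $0.7$, and the cost is $O(n+D^2\sqrt n)=O(n+D^4)$. ∎

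### 3.2 Construction of the estimator

In this subsection $d=d_1$. Call $\hat V\in\mathrm{St}(D,d)$ an *$\eta$-reference* for $V$ if $\|\hat V^\dagger V-I\|\le\eta$. Every isometry is a $2$-reference. Since $(V-\hat V)^\dagger(V-\hat V)=2I-\hat V^\dagger V-V^\dagger\hat V$, an $\eta$-reference satisfies
$$\|\hat V_\perp^\dagger V\|\le\|V-\hat V\|\le\sqrt{2\eta}.\tag{6}$$

**Lemma 3.4** (Squeezed measurement). *Let $\hat V$ be a known $\eta$-reference, and let $\ell\le d$, $\beta>0$ and $\delta\in(0,1/3)$. With $\lceil\ell(\beta+d/\eta)/\delta^2\rceil$ controlled queries, one obtains a matrix $VJ_\ell+E$ such that, with probability at least $1-3\delta$,*
$$\|\hat V^\dagger E\|\le\frac5\delta\sqrt{\frac{\eta d}\beta},\qquad\|\hat V_\perp^\dagger E\|\le\frac4\delta\sqrt{\frac{\alpha+\ell}\beta}.$$

*Proof.* We first describe an ideal experiment on bosonic Fock space. See [WPG+12] for the formalism.

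**The probe.** Let $\mathbf a_0,\mathbf b_0$ be columns of $d$ annihilation operators, and let $\mathbf e,\mathbf f$ be columns of $\alpha$ annihilation operators. All these modes start in the vacuum. A star denotes the entrywise adjoint. Put $\sigma=\eta^{-1/2}$ and $\gamma=\sqrt{1+\sigma^2}$. Two-mode squeezing, followed by a displacement $z\in\mathbb C^d$, produces the modes
$$\mathbf a=z+\gamma\mathbf a_0+\sigma\mathbf b_0^*,\qquad\mathbf b^*=\sigma\mathbf a_0+\gamma\mathbf b_0^*.$$
The modes $\mathbf a$ hold $\|z\|^2+d/\eta$ particles on average. Apply $V$ to each of these particles, that is, apply $\bigoplus_jV^{\otimes j}$. The resulting $D$ modes are $V\mathbf a+V_\perp\mathbf e$.

**The measurement.** Define
$$\mathbf y=V\mathbf a+V_\perp\mathbf e-\hat V\mathbf b^*-\hat V_\perp\mathbf f^*.$$
Both $(V\ V_\perp)$ and $(\hat V\ \hat V_\perp)$ are unitary. Hence $[y_i,y_j]=0$ and $[y_i,y_j^\dagger]=\delta_{ij}-\delta_{ij}=0$. The entries of $\mathbf y$ can therefore be measured jointly. The measurement acts on the output modes, on $\mathbf b$ and on $\mathbf f$, and it requires knowledge of $\hat V$ only.

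Substituting,
$$\mathbf y-Vz=A\begin{pmatrix}\mathbf a_0\\ \mathbf e\end{pmatrix}+B\begin{pmatrix}\mathbf b_0^*\\ \mathbf f^*\end{pmatrix},\qquad A=(\gamma V-\sigma\hat V,\ \ V_\perp),\quad B=(\sigma V-\gamma\hat V,\ \ -\hat V_\perp).$$
Since $\gamma^2-\sigma^2=1$, we have $AA^\dagger=BB^\dagger=:\Sigma$. For $\xi\in\mathbb C^D$, the vacuum expectation of $\exp\big(\mathrm i[\xi^\dagger(\mathbf y-Vz)+\mathrm{h.c.}]\big)$ is
$$\exp\left(-\tfrac12\|A^\dagger\xi\|^2-\tfrac12\|B^\dagger\xi\|^2\right)=\exp(-\xi^\dagger\Sigma\xi).$$
So the outcome is $Vz$ plus circular Gaussian noise of covariance $\Sigma$.

We have $\|\sigma\hat V^\dagger V-\gamma I\|\le\sigma\eta+1/(2\sigma)=\frac32\sqrt\eta$. Together with (6) and $\Sigma=BB^\dagger$, this gives
$$\hat V^\dagger\Sigma\hat V\le3\eta I,\qquad\hat V_\perp^\dagger\Sigma\hat V_\perp=I+\sigma^2\hat V_\perp^\dagger VV^\dagger\hat V_\perp\le3I.$$
Run $\ell$ independent copies, with $z$ ranging over the columns of $\sqrt\beta J_\ell$, and divide the outcomes by $\sqrt\beta$. By (4) and Markov's inequality, both claimed bounds hold except with probability $2\delta$.

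**The query count.** The $\ell$ copies of $\mathbf a$ form the Fock space over $\mathbb C^d\otimes\mathbb C^\ell$. Let $N$ be the stated number of queries. By Markov's inequality, these modes hold more than $N$ particles with probability at most $\delta^2$. Prepare instead the normalized projection of the probe onto at most $N$ such particles. This changes every probability by at most $\delta$.

Store the $j$-particle sector in the first $j$ of $N$ query registers, each paired with an ancilla $\mathbb C^\ell$, and put $|\emptyset\rangle$ in the other registers. Then $N$ controlled queries apply $V$ to every particle. ∎

**Lemma 3.5** (Building a reference). *For $\eta\in(0,2]$, an $\eta$-reference can be found with probability at least $0.97$ from $O(dD/\eta)$ controlled queries.*

*Proof.* We first turn a $\zeta$-reference $\hat V$, with $\zeta\le2$, into a $(\zeta/2)$-reference. Apply Lemma 3.4 with $\ell=d$ and $\beta=(200/\delta)^2D/\zeta$. This costs $O(dD/(\zeta\delta^4))$ queries. With probability at least $1-3\delta$, it gives $Y=V+E$ with
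$$\|\hat V^\dagger E\|\le\zeta/40,\qquad\|\hat V_\perp^\dagger E\|\le\sqrt\zeta/50.$$
It follows that $\|E\|\le\sqrt\zeta/20$. By (6),
$$\|V^\dagger E\|\le\frac{\zeta}{40}+\frac{\sqrt2\,\zeta}{20}\le\frac{\zeta}{10},\qquad\|Y^\dagger Y-I\|\le2\|V^\dagger E\|+\|E\|^2\le\frac{\zeta}{4}.$$
By (1), $\operatorname{pol}(Y)$ is a $(0.35\zeta)$-reference. This leaves room to round it to a finite net of isometries.

Start from an arbitrary isometry and perform $t=\lceil\log_2(2/\eta)\rceil$ such steps. In step $j=0,\dots,t-1$, use $\zeta=2^{1-j}$ and $\delta=1/(200(t-j)^2)$. The failure probabilities sum to less than $0.03$. The cost is $O\big(dD\sum_j2^j(t-j)^8\big)=O(dD/\eta)$. ∎

**Lemma 3.6** (Removing control and adaptivity). *Let $\mathcal A$ make $n$ controlled queries to an isometry in $\mathrm{St}(D,d)$. With $n$ parallel queries to $V(\cdot)V^\dagger$, one can sample a pair $(W,y)$ with the following law. The unitary $W\in\mathbb U_D$ is Haar random, and $y$ is the output of $\mathcal A$ on $e^{\mathrm i\phi}WV$, where $\phi$ is an independent uniform phase that is not revealed.*

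*Proof.* Write the purified final state of $\mathcal A$ as $\psi_V=\sum_{j\le n}L_j|V\rangle\!\rangle^{\otimes j}$, where $L_j$ is a linear map on $\mathrm{Sym}^j(\mathbb C^D\otimes\mathbb C^d)$. Let $\Psi_V$ be the function $W\mapsto\psi_{WV}$, viewed as a unit vector in a vector-valued $L^2(\mathbb U_D)$. Measuring $W$ and then $y$ on $\Psi_{e^{\mathrm i\phi}V}$ gives the required law.

The average over $W$ removes cross terms between different degrees, so
$$\langle\Psi_V|\Psi_{V'}\rangle=\sum_j\langle\!\langle V|^{\otimes j}\,T_j\,|V'\rangle\!\rangle^{\otimes j},\qquad T_j=\mathbb E_W\,(W^\dagger\otimes I)^{\otimes j}L_j^\dagger L_j(W\otimes I)^{\otimes j}.$$
By (3) and Schur's lemma, $T_j=\bigoplus_\lambda I\otimes T_\lambda$ with $T_\lambda\ge0$. Let $\rho_j$ be the operator on $(\mathbb C^d)^{\otimes j}$ that acts as $T_\lambda$ on every copy of $\mathcal Q_\lambda^d$. Then $I\otimes\rho_j$ restricts to $T_j$ on the symmetric subspace. Hence the vectors
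$$\Phi_V=\bigoplus_{j\le n}\big(V^{\otimes j}\otimes\rho_j^{1/2}\big)|I\rangle\!\rangle^{\otimes j}$$
have the same inner products as the vectors $\Psi_V$. A fixed isometry on their span therefore maps $\Phi_V$ to $\Psi_V$ for all $V$.

Averaged over $\phi$, the state $\Phi_{e^{\mathrm i\phi}V}$ is a mixture of its summands, with the known weights $\operatorname{tr}\rho_j$. Each summand is prepared with $j\le n$ parallel queries to $V(\cdot)V^\dagger$. ∎

*Proof of Theorem 3.1.* **Item 1.** If $\varepsilon_1\le\sqrt{k/D}$, put $\eta=\varepsilon_1\sqrt{D/k}$ and obtain an $\eta$-reference from Lemma 3.5. This costs $O(\sqrt k\,D^{3/2}/\varepsilon_1)$ queries. Otherwise put $\eta=2$ and take any isometry as the reference, at no cost.

Apply Lemma 3.4 with $\ell=k$, $\delta=1/100$ and
$$\beta=C\left(\frac{\eta d}{\varepsilon_1^2}+\mathbb 1_{\alpha>0}\frac{k+\alpha}{\varepsilon_2^2}\right).$$
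Set $E_1=\hat V\hat V^\dagger E$ and $E_2=\hat V_\perp\hat V_\perp^\dagger E$. For large $C$, (5) holds with probability at least $0.94$, even with $\varepsilon_1/3$ in place of $\varepsilon_1$. The slack absorbs rounding. In both cases $k(\beta+d/\eta)$ is within the claimed budget.

**Item 2.** Apply Lemma 3.6 to this algorithm, and output $W^\dagger\hat X$ rounded to a finite net. With probability at least $0.9$, it satisfies (5) for $e^{\mathrm i\phi}V$, which is a dilation of the same channel. Theorem 2.1 now applies. ∎

## 4 Hardness of locating the columns of a unitary

The manifold $\mathrm{St}(d,k)$ has real dimension $2kd-k^2$. The next theorem says that $O(h(k,d,\eta))$ queries cannot confine $UJ_k$ to a set much smaller than a ball of radius $\eta$, whatever its shape.

**Theorem 4.1.** *For every $C_0\ge1$ there is $C_1$ with the following property. Let $k\le d/2$ and $\eta\in(0,1]$. Suppose an algorithm makes $n\le C_0h(k,d,\eta)$ controlled queries to a Haar random $U\in\mathbb U_d$, and outputs a set $S\subseteq\mathrm{St}(d,k)$ with $\mu(S)\le v$. Then*
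$$\mathbb P[UJ_k\in S]\le C_1^{kd}\,\eta^{-(2kd-k^2)}\,v.$$

*Proof.* Let $H=\{I_k\oplus W:W\in\mathbb U_{d-k}\}$, and let $p_S(U)$ be the probability of the output $S$. It is a sum of squared moduli of polynomials of degree at most $n$. Right multiplication by $H$ does not change $UJ_k$. Lemma 4.2 below therefore gives
$$\mathbb P[UJ_k\in S]=\sum_S\mathbb E_U\Big[\mathbb 1_{UJ_k\in S}\ \mathbb E_{W\in H}\,p_S(UW)\Big]\le\Lambda v\sum_S\mathbb E_U\,p_S(U)=\Lambda v.$$

Put $x=1+n/(kd)$ and $y=1+n/d^2$. The assumption on $n$ implies
$$x\le(1+C_0)\min\left\{\eta^{-2},\ \sqrt{d/k}\,\eta^{-1}\right\},\qquad y\le1+C_0\sqrt{k/d}\,\eta^{-1}.$$
Hence $xy\le(1+C_0)^2\eta^{-2}$, and
$$\Lambda\le(4e^2)^{kd}(xy)^{k(d-k)}x^{k^2}\le\big(4e^2(1+C_0)^2\big)^{kd}\,(d/k)^{k^2/2}\,\eta^{-(2kd-k^2)}.$$
The bound $(d/k)^{k^2/2}\le e^{kd}$ finishes the proof. ∎

**Lemma 4.2.** *Let $k\le d/2$, and let $f$ be a polynomial of degree at most $n$ in the entries of a $d\times d$ matrix. For every $U_0\in\mathbb U_d$,*
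$$\mathbb E_{W\in H}|f(U_0W)|^2\le\Lambda\,\mathbb E_{U\in\mathbb U_d}|f(U)|^2,\qquad\Lambda=\binom{n+kd}{kd}\Big(4e\big(1+n/d^2\big)\Big)^{k(d-k)}.$$

*Proof.* The space $\mathcal F\subseteq L^2(\mathbb U_d)$ of such polynomials is invariant under left translation, so we may take $U_0=I$. Decompose $\mathcal F=\bigoplus_\nu\mathcal F_\nu$ into isotypic components for right translation by $H$. Write $D_\nu=\dim\mathcal Q_\nu^d$ and $d_\nu=\dim\mathcal Q_\nu^{d-k}$.

The polynomials of degree at most $n$ in the first $k$ columns form a space of dimension $\binom{n+kd}{kd}$, on which $H$ acts trivially. Apply (3) to the other columns. It shows that only diagrams with $|\nu|\le n$ and at most $d-k$ rows occur, and that
$$\dim\mathcal F_\nu\le\binom{n+kd}{kd}D_\nu d_\nu.$$

Let $R_\nu$ restrict functions in $\mathcal F_\nu$ to $H$. It maps into the $\nu$-isotypic component of $L^2(H)$. That component has dimension $d_\nu^2$ and is irreducible under two-sided translation by $H\times H$. Since $R_\nu$ commutes with these translations, $R_\nu R_\nu^\dagger$ is a scalar on it.

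For an orthonormal basis $(f_i)$ of $\mathcal F_\nu$, the function $\sum_i|f_i|^2$ is left invariant, so it equals $\dim\mathcal F_\nu$ everywhere. Thus $\operatorname{tr}R_\nu^\dagger R_\nu=\dim\mathcal F_\nu$, and
$$\|R_\nu\|^2=\frac{\dim\mathcal F_\nu}{d_\nu^2}\le\binom{n+kd}{kd}\frac{D_\nu}{d_\nu}.$$
Different $R_\nu$ have orthogonal domains and orthogonal ranges, so it remains to bound $D_\nu/d_\nu$. Put $b=d-k\ge d/2$. Weyl's formula and the AM–GM inequality give
$$\frac{D_\nu}{d_\nu}=\prod_{j=b+1}^d\prod_{i=1}^b\frac{\nu_i+j-i}{j-i}\le\left(\frac{(n/b+d)^b}{b!}\right)^k\le\Big(4e\big(1+n/d^2\big)\Big)^{kb}.\qquad∎$$

## 5 Volume of the isometries consistent with a channel

### 5.1 Construction

Let $d=rd_2$. In this section $k,m,t$ are powers of two such that
$$2m\le d_2,\qquad t\le r,\qquad k\le mt,\qquad t\le km,\qquad mt\ge d/32.\tag{7}$$
In particular, $k\le d/2$. Fix orthogonal $m$-dimensional subspaces $B_1,B_2\subseteq\mathbb C^{d_2}$ and a $t$-dimensional subspace $F\subseteq\mathbb C^r$.

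We choose an isometry $X_0:\mathbb C^k\to B_1\otimes F$ with $\operatorname{tr}_{B_1}X_0X_0^\dagger=(k/t)I_F$.

- If $k\ge t$, identify $\mathbb C^k$ with $\mathbb C^{k/t}\otimes F$ and embed the first factor in $B_1$.
- If $k<t$, write $F=\mathbb C^{t/k}\otimes\mathbb C^k$. Put the input in the second factor, and maximally entangle the first factor with a subspace of $B_1$.

For a linear map $\Delta:\mathbb C^k\to B_2\otimes F$, let $A_\Delta=\Delta X_0^\dagger-X_0\Delta^\dagger$. This operator is anti-Hermitian, and
$$A_\Delta X_0=\Delta,\qquad\|A_\Delta\|=\|\Delta\|,\qquad\|A_\Delta\|_{\rm F}=\sqrt2\,\|\Delta\|_{\rm F}.$$

The maps $\Delta$ form a real Euclidean space of dimension $2kmt$. We view $\Delta^\flat$ as a $km\times t$ matrix, so $\|\Delta^\flat\|_1\le\sqrt t\,\|\Delta\|_{\rm F}$. For a standard Gaussian $G$ in this space, Hölder's inequality and Cauchy–Schwarz give $(\mathbb E\|G\|_{\rm F})^2\le\mathbb E\|G^\flat\|_1\,\mathbb E\|G^\flat\|$. The mean of $\|\Delta^\flat\|_1$ on the unit sphere is therefore
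$$\frac{\mathbb E\|G^\flat\|_1}{\mathbb E\|G\|_{\rm F}}\ge\frac{\mathbb E\|G\|_{\rm F}}{\mathbb E\|G^\flat\|}\ge c\sqrt t,$$
where we used (4) and $t\le km$. By Theorem 2.3, there are a universal $c_1>0$ and a real subspace $\mathcal L$ of dimension $p\ge\max\{1,ckd\}$ such that
$$\|\Delta^\flat\|_1\ge c_1\sqrt t\,\|\Delta\|_{\rm F}\qquad\text{for all }\Delta\in\mathcal L.\tag{8}$$

### 5.2 The volume bound

**Theorem 5.1.** *Assume (7), and let $0<\eta\le c_1/32$. For every operator $\hat\omega$, the set*
$$S(\hat\omega)=\{Y\in\mathrm{St}(d,k):\ \|Y-X_0\|\le\eta,\ \ \|\omega(Y)-\hat\omega\|_1\le\varepsilon\}$$
*has measure at most $C^{kd}\,\eta^{2kd-k^2}\,(C\varepsilon/\eta)^p$.*

We use the following separation property, proved in Section 5.3.

**Lemma 5.2.** *Let $\eta\le c_1/32$. Let $X\in\mathrm{St}(d,k)$ satisfy $\|X-X_0\|\le2\eta$, and let $\Delta,\Delta'\in\mathcal L$ have operator norm at most $\eta$. Then*
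$$\|\omega(e^{A_\Delta}X)-\omega(e^{A_{\Delta'}}X)\|_1\ge\frac{c_1}{2\sqrt k}\,\|\Delta-\Delta'\|_{\rm F}.$$

*Proof of Theorem 5.1.* Let $G_{\mathcal L}$ be the orthogonal projection of $G$ onto $\mathcal L$. By Jensen's inequality and (4), $\mathbb E\|G_{\mathcal L}\|\le\mathbb E\|G\|\le4\sqrt d$. So $\Delta=\eta G_{\mathcal L}/(8\sqrt d)$ has operator norm at most $\eta$ with probability at least $1/2$.

Draw $X\sim\mu$ independently, and consider the event
$$\|\Delta\|\le\eta\quad\text{and}\quad e^{A_\Delta}X\in S(\hat\omega).$$
By invariance of $\mu$, it has probability at least $\mu(S(\hat\omega))/2$.

The event forces $\|X-X_0\|\le2\eta$. By Lemma 7.2, this has probability at most $(72\eta)^{2kd-k^2}$. Fix such an $X$. By Lemma 5.2, the values of $\Delta$ for which the event holds have Frobenius diameter at most $4\varepsilon\sqrt k/c_1$. So $G_{\mathcal L}$ must lie in a ball of radius $\rho=32\varepsilon\sqrt{kd}/(c_1\eta)$.

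A standard Gaussian in $\mathbb R^p$ gives any such ball mass at most $(\rho\sqrt{e/p})^p$. Since $p\ge ckd$, this is at most $(C\varepsilon/\eta)^p$. Multiplying the two bounds proves the theorem. ∎

### 5.3 Separation: proof of Lemma 5.2

Put $Y=e^{A_\Delta}X$, $Y'=e^{A_{\Delta'}}X$ and $Z=\Delta-\Delta'$. Both $Y$ and $Y'$ are within $3\eta\sqrt k$ of $X_0$ in Frobenius norm. Lemma 7.1 gives $\|Y-Y'-Z\|_{\rm F}\le3\sqrt2\,\eta\|Z\|_{\rm F}$. We have
$$k\big(\omega(Y)-\omega(Y')\big)=(Y-Y')^\flat\,Y^{\flat\dagger}+Y'^\flat\,(Y-Y')^{\flat\dagger}.$$
The two terms differ from $Z^\flat X_0^{\flat\dagger}$ and from its adjoint, respectively, by at most $(3\sqrt2+3)\eta\sqrt k\,\|Z\|_{\rm F}\le8\eta\sqrt k\,\|Z\|_{\rm F}$ in trace norm.

The operator $Z^\flat X_0^{\flat\dagger}$ is the $(B_2,B_1)$ block of $Z^\flat X_0^{\flat\dagger}+X_0^\flat Z^{\flat\dagger}$. By the choice of $X_0$ and by (8), its trace norm is $\sqrt{k/t}\,\|Z^\flat\|_1\ge c_1\sqrt k\,\|Z\|_{\rm F}$. Therefore
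$$k\,\|\omega(Y)-\omega(Y')\|_1\ge(c_1-16\eta)\sqrt k\,\|Z\|_{\rm F}\ge\tfrac12c_1\sqrt k\,\|Z\|_{\rm F}.\qquad∎$$

## 6 Query lower bounds

We start with the boundary regime.

**Theorem 6.1.** *Let $d_1=rd_2=d$ and $r\le kd_2$. Subspace tomography to Choi trace norm error $\varepsilon$ needs $\Omega(h(k,d,\varepsilon))$ queries. This holds even with controlled queries to an arbitrary dilation.*

*Proof.* Let $k_0,r_0,m$ be the largest powers of two not exceeding $k$, $r$ and $d_2/2$, respectively. Set
$$k'=\min\{k_0,r_0m\},\qquad t=\min\{r_0,k_0m\}.$$
Since $m>d_2/4$, $k\le rd_2$ and $r\le kd_2$, we have $k'\ge k/8$ and $t\ge r/8$. The triple $(k',m,t)$ satisfies (7).

The unnormalized Choi operator on $k'$ inputs is a corner of the one on $k$ inputs. So the learner has error at most $8\varepsilon$ on the first $k'$ inputs. Replacing $(k,\varepsilon)$ by $(k',8\varepsilon)$ changes $h$ by a constant factor, and we may therefore assume (7).

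Put $\eta=K\varepsilon$ for a constant $K\ge1$ chosen below, and take $\varepsilon_0$ so small that $\eta\le c_1/32$. Suppose that the learner makes at most $h(k,d,\eta)$ queries. Given controlled access to $U\in\mathbb U_d$, do the following.

1. By Theorem 3.1(1) and (1), find an isometry $\hat X$ that satisfies $\|\hat X-UJ_k\|\le\eta$ with probability at least $0.9$.
2. Choose a unitary $R$ with $R\hat X=X_0$. Run the learner on the dilation $RU$, obtaining a Choi estimate $\hat\omega$.
3. Output the set $R^\dagger S(\hat\omega)$.

This set contains $UJ_k$ with probability at least $0.9\cdot\frac23=0.6$. The procedure uses at most $C_0h(k,d,\eta)$ queries, where $C_0$ does not depend on $K$. Theorems 4.1 and 5.1 give
$$0.6\le C^{kd}(C/K)^p\le(C_2/K)^p,$$
where $C_2$ is universal because $p\ge ckd$. Since $p\ge1$, this is false for $K=\max\{1,2C_2\}$. Hence the learner makes more than $h(k,d,K\varepsilon)\ge h(k,d,\varepsilon)/K^2$ queries. ∎

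The other regimes follow by embedding smaller instances.

**Lemma 6.2.** *Let $r'\le r$, $d'\le d_1$ and $k'\le\min\{k,d'\}$ be positive integers with $0\le r'd_2-d'\le\alpha$. A learner for $(d_1,d_2,r,k)$ with error $\varepsilon$ gives a learner for $(d',d_2,r',k')$ with error $\varepsilon k/k'$, in the same norm and with the same number of queries.*

*Proof.* We have $(r-r')d_2\ge d_1-d'$. So, if $d'<d_1$, there is a fixed channel of Kraus rank at most $r-r'$ on the last $d_1-d'$ inputs. Measure whether the input lies in the first $d'$ coordinates, and apply the unknown channel or the fixed one accordingly. The resulting channel has Kraus rank at most $r$ and costs one query. Restrict the learner's estimate to the first $k'$ inputs. ∎

A learner also works for any smaller output dimension, by embedding the outputs.

**Theorem 6.3.** *For every $r$, subspace tomography needs $\Omega(q)$ queries in either norm.*

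*Proof.* We bound the two terms of $q$ separately.

**The term $\chi(k,\alpha_*)/\varepsilon^2$.** Assume $\alpha\ge1$, and put
$$\alpha_0=\min\{\alpha,\lceil k/4\rceil(d_2^2-1)\}\ge\alpha_*/6.$$

Suppose first that $k+\alpha_0\ge d_2$, and let $r'=\lfloor(k+\alpha_0)/d_2\rfloor\le r$. The integer $r'd_2$ is at least $2$ and exceeds $(k+\alpha_0)/2$. So it lies between $\lceil k/4\rceil+\lceil\alpha_0/4\rceil$ and $k+\alpha_0$. We can therefore write
$$r'd_2=d'+\alpha',\qquad\lceil k/4\rceil\le d'\le k,\qquad\lceil\alpha_0/4\rceil\le\alpha'\le\alpha_0.$$
The definition of $\alpha_0$ ensures that $r'\le d'd_2$. Lemma 6.2 with $k'=d'$ gives full tomography with error $4\varepsilon$. By Theorem 2.2, this needs $\Omega(\chi(d',\alpha')/\varepsilon^2)=\Omega(\chi(k,\alpha_*)/\varepsilon^2)$ queries.

Suppose next that $k+\alpha_0<d_2$. Apply Lemma 6.2 with $r'=1$, $d'=d_2-\alpha_0$ and $k'=k$. Run the resulting learner on $V\oplus I_{d'-k}$, where $V\in\mathrm{St}(k+\alpha_0,k)$. It learns $V(\cdot)V^\dagger$ from controlled queries to $V$.

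Both errors are invariant under output unitaries and global phases. So Lemma 3.6, followed by undoing $W$, gives a learner with ordinary queries. Theorem 2.2, with output dimension $k+\alpha_0$, gives $\Omega(k(k+\alpha_0)/\varepsilon^2)$ in diamond norm and $\Omega(k\alpha_0/\varepsilon^2)$ in Choi norm. Both bounds suffice.

**The term $h(k,D_*,\varepsilon)$.** If $\alpha\ge d_1$, then $\alpha_*\ge D_*/2\ge k/2$. In this case $\chi(k,\alpha_*)\ge kD_*/2$, and the first part already proves the claim. Otherwise $d_1>D/2$, and there are two cases.

- If $d_1<d_2$, apply Theorem 6.1 to unitary channels of dimension $d_1$. Here $d_1\ge2$ and $d_1\ge D_*/2$.
- If $d_1\ge d_2$, put $r'=\min\{\lfloor d_1/d_2\rfloor,kd_2\}$, $d'=r'd_2$ and $k'=\min\{k,d'\}$. Then $d'\ge D_*/4$, $k'\ge k/2$ and $r'\le k'd_2$. Apply Lemma 6.2 and Theorem 6.1.

Each case gives $\Omega(h(k,D_*,\varepsilon))$ in Choi trace norm, and hence in diamond norm. ∎

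## 7 Deferred lemmas

**Lemma 7.1.** *Let $A,A'$ be anti-Hermitian with operator norm at most $\eta$, and let $X,X_0$ be isometries. If $\|\cdot\|_*$ is the operator norm or the Frobenius norm, then*
$$\|(e^A-e^{A'})X-(A-A')X_0\|_*\le\big(\eta+\|X-X_0\|\big)\,\|A-A'\|_*.$$

*Proof.* Use the identity $e^A-e^{A'}=\int_0^1e^{sA}(A-A')e^{(1-s)A'}\,ds$. The claim follows from $\|e^{sA}-I\|\le s\eta$ and $\|e^{(1-s)A'}X-X_0\|\le(1-s)\eta+\|X-X_0\|$. ∎

**Lemma 7.2.** *An operator norm ball of radius $\eta$ centered in $\mathrm{St}(d,k)$ has measure at most $(36\eta)^{2kd-k^2}$.*

*Proof.* Consider the anti-Hermitian $d\times d$ matrices whose lower right $(d-k)\times(d-k)$ block vanishes. They form a real space of dimension $2kd-k^2$, on which $\|AJ_k\|\ge\|A\|/2$. By Lemma 7.1, any two such matrices of norm at most $1/4$ satisfy
$$\|e^AJ_k-e^{A'}J_k\|\ge\|A-A'\|/4.$$
By volume comparison, a maximal $9\eta$-separated subset of this norm ball has at least $(36\eta)^{-(2kd-k^2)}$ elements. The corresponding isometries $e^AJ_k$ are the centers of disjoint balls of radius $\eta$, and all these balls have the same measure. ∎
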